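# Locality and Pumping for First-Order Invariants over Algebraic Data Types with Catamorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariants of programs over algebraic data types (ADTs) are written in first-order logic, often extended by term sizes, tree automata, or other catamorphisms. Kostyukov, Mordvinov, and Fedyukovich gave a pumping lemma for size constraints over *expanding* signatures and left the weakening of that hypothesis open. For every finite ADT signature without built-in element sorts, and for every catamorphism, we characterize the relations that are definable when arbitrary relations on the catamorphism's values are allowed.

From this we derive a pumping lemma for size constraints and regular predicates that needs no expansion. It gives the earlier conclusion for all recursive sorts; we show that this conclusion can fail for other sorts. We also prove that separability of regular languages by formulas with size constraints is coNP-complete when the signature is part of the input. Finally, we make the same authors' reduction to finite model finding complete for regular invariants and, through a sequence of translations, for first-order invariants with regular predicates.

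## 1 Introduction

A solver for constrained Horn clauses (CHCs) searches for invariants in a fixed language, and it cannot succeed if that language contains none. For ADTs, Kostyukov, Mordvinov, and Fedyukovich [8] compared three languages: first-order formulas (Elem), formulas with size constraints (SizeElem), and tree automata (Reg). They proved undefinability results by pumping, and they inferred regular invariants with a finite model finder.

Both results are one-sided. The pumping lemma for SizeElem [8, Lemma 7] is a necessary condition, and its expansion hypothesis excludes every signature that contains the Peano numbers. The reduction to finite models [8, Theorem 5] is a sufficient condition. Moreover, later solvers use richer languages, namely formulas with regular predicates [9] and catamorphisms [4, 7], to which the pumping lemmas do not apply.

In this paper, we address these limitations for all finite signatures built from ADT sorts alone.

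The first contribution is a *locality theorem* (Theorem 2). Fix a catamorphism and allow arbitrary relations on its values. A relation is then definable if and only if it depends only on the constructors, subterm equalities, and catamorphism values found at a bounded depth. No assumption is made about the catamorphism.

The second contribution is a pumping lemma without expansion (Theorem 4), which answers the question left in [8, Appendix B.2]. It allows regular predicates, applies at every sufficiently deep position, and admits a whole residue class of sizes with a uniform modulus. It also corrects the earlier statement, which can fail for non-recursive sorts (Proposition 1).

The third contribution replaces hand-made undefinability proofs by an algorithm in the regular case. We determine which regular languages are definable or separable in SizeElem, and show that stronger arithmetic adds nothing (Theorem 6). For CHC systems whose definite clauses describe a tree automaton, we decide whether an Elem or SizeElem invariant exists (Theorem 7).

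Lastly, we turn [8, Theorem 5] into an equivalence by normalizing the clauses, and extend it to a class containing both Elem and Reg (Theorem 9).

## 2 Motivating Example

The following system states that reflecting a binary tree has only one result.

**Example 1** (*Mirror*). Over $Tree ::= leaf \mid node(Tree,Tree)$, consider

$$\top\to mir(leaf,leaf)$$
$$mir(a,a')\land mir(b,b')\to mir(node(a,b),node(b',a'))$$
$$mir(x,y)\land mir(x,z)\land y\ne z\to\bot .$$

Every invariant contains the graph of reflection, which is a total function. The last clause forbids any further pair, so this graph is the only invariant.

One might hope to define it by combining term equalities and quantifiers with sizes, heights, automata, and well-chosen affine catamorphisms. In Sec. 5 we show that every such combination fails, whatever arithmetic is applied to the resulting numbers.

## 3 Preliminaries

**Terms.** A signature consists of finitely many ADT sorts and constructors, and every sort has a ground term. The *size* of a term counts its constructors. Constants and variables have *height* 1. A sort is *recursive* if some term of that sort has a proper subterm of the same sort.

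A *position* $p$ is a sequence of argument indices, read from the root, and its *depth* is $|p|$. We write $g|_p$ for the subterm at $p$ and $g[p\leftarrow t]$ for replacement. The *route* to $p$ in $g$ consists of $p$ and the constructors at its proper prefixes. The positions of a tuple are the disjoint union of those of its components.

**Selectors and patterns.** The tester $f?(x)$ says that the root of $x$ is $f$. The selector $sel_{f,j}(x)$ returns the $j$-th argument in that case, and a fixed ground term otherwise.

A *pattern of depth $k$* is a constructor term with pairwise distinct variables, all at depth $k$, and with constructors only at smaller depths. Up to renaming there are finitely many, and each ground term is an instance of exactly one.

Suppose that a formula has at most $k$ occurrences of selectors and testers. Substitute patterns of depth $k$ for some variables, and evaluate selectors and testers on arguments that begin with a constructor. Then no pattern variable remains below a selector or tester, since each evaluation consumes at most one level. We call this *unfolding*.

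**Catamorphisms.** A *catamorphism* is a map $\mu$ from ground terms to a set $D$ that satisfies
$$\mu(f(t_1,\dots,t_n))=F_f(\mu(t_1),\dots,\mu(t_n))$$
for some *structure maps* $F_f:D^n\to D$. Examples are constant maps, size, height, and the state $A[t]$ of a complete deterministic finite tree automaton (DFTA) $A$. A tuple of catamorphisms is a catamorphism.

**Representation classes.** A *$\mu$-formula* is a first-order formula over the ADT sorts and the sort $D$. It may use constructors, equality, $\mu$, and arbitrary relations and functions on $D$. We write $\mathrm{Elem}[\mu]$ for the class of relations on terms that such formulas define. A one-element $D$ gives Elem. SizeElem is the part of $\mathrm{Elem}[size]$ that uses only Presburger arithmetic on $D=\mathbb Z$.

A relation is in Reg if it is a union of products of classes of a congruence of finite index. This is equivalent to the definition by automata in [8]. Adding predicates for regular languages to Elem and SizeElem gives ElemReg and SizeElemReg. One DFTA can recognize finitely many regular languages at once, so ElemReg is the union of the classes $\mathrm{Elem}[A]$.

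**Invariants.** A CHC has the form $\varphi\land R_1(\bar t_1)\land\dots\land R_k(\bar t_k)\to H$. Here the constraint $\varphi$ is an Elem formula, the $R_j$ are uninterpreted predicates, and $H$ is an uninterpreted atom (a *definite clause*) or $\bot$ (a *query*). An *invariant* of a finite system of CHCs interprets its predicates by relations on ground terms so that all clauses hold.

**Arithmetic.** We use Parikh's theorem in the following form [14, 18]. The letter-count vectors of a context-free language are defined by an existential Presburger formula, computable from the grammar in polynomial time. Through prefix notation, this applies to tree automata. We also use three standard facts: Presburger-definable subsets of $\mathbb N$ are ultimately periodic, existential Presburger satisfiability is in NP, and Subset Sum is NP-complete.

## 4 First-Order Representations with Catamorphisms

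In this section, we characterize $\mathrm{Elem}[\mu]$ and then specialize the characterization to sizes.

### 4.1 Locality

Let the *counting predicate* $Cnt_{\sigma,k}(c)$ say that at least $k$ terms of sort $\sigma$ have $\mu$-value $c$. A formula is *flat* if it has no quantifier over an ADT sort. Flat formulas may also use selectors, testers, structure maps, and counting predicates.

**Lemma 1.** *Every $\mu$-formula can be effectively rewritten into an equivalent flat formula. The rewriting depends only on the formula and the signature.*

*Proof.* See Appendix A. □

**Definition 1.** The *$d$-shape* of a tuple of terms records its positions of depth at most $d$, the constructors at these positions, and which pairs of them carry equal subterms. We write $\bar g\approx_d\bar h$ if the tuples have the same $d$-shape and $\mu(\bar g|_p)=\mu(\bar h|_p)$ at each of these positions. A relation is *$d$-local* if it is a union of $\approx_d$-classes.

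For given sorts there are finitely many $d$-shapes, and each is defined by an Elem formula.

**Theorem 2** (Locality). *For every signature and every catamorphism $\mu$, a relation belongs to $\mathrm{Elem}[\mu]$ if and only if it is $d$-local for some $d$. Such a $d$ is computable from the signature and a defining formula, independently of $\mu$.*

*Proof.* Take a flat defining formula with $k$ occurrences of selectors and testers. Unfold all its free variables to depth $k$ in all possible ways. In the finitely many resulting formulas, every ADT term is a constructor term over the pattern variables. Let $\ell$ bound the heights of these terms, and put $d=k+\ell$.

If $\bar g\approx_d\bar h$, both tuples are instances of the same patterns, and corresponding pattern variables receive equal $\mu$-values. Hence every constructor term has the same $\mu$-value under both instantiations. An equation between constructor terms is either false because of a constructor clash or decomposes into equations $z=e$ with $z$ a variable. Such an equation tests only constructors and subterm equalities at depth at most $k+\ell$. The formula therefore has the same value on $\bar g$ and $\bar h$.

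Conversely, within one $d$-shape, membership in a $d$-local relation is a relation between finitely many $\mu$-values. A disjunction over the shapes defines it. □

The characterization is exact because all relations on $D$ are allowed. For SizeElem and the other subclasses, it supplies a necessary condition.

### 4.2 Pumping without Expansion

A signature is *expanding* [6] if, for every sort and every $k$, each sufficiently large size attained in that sort is attained by at least $k$ terms. For such signatures, [8, Lemma 7] makes the following assertion. Given a tuple in a SizeElem relation and a sufficiently deep leaf position $p$ of an infinite sort, there is an infinite linear set of attained sizes such that any term of such a size can be placed at $p$. The tuple stays in the relation after suitable changes away from the route to $p$.

Expansion is used there to find enough distinct terms for those changes. We obtain the changes from a permutation of the terms instead.

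**Lemma 3.** *Over any signature, a set of natural numbers defined by a SizeElemReg formula with one free integer variable is ultimately periodic.*

*Proof.* See Appendix B.1. □

**Theorem 4** (Pumping). *Let $L$ be a SizeElemReg relation over any signature. Let $A$ be a DFTA recognizing the regular predicates in its definition; for SizeElem, $A$ is trivial. There are $K,m\ge1$ with the following property. Let $\bar g\in L$, let $p$ be a position of $g_i$ with $|p|\ge K$, and let $t$ be a term of the sort of $g_i|_p$ such that*
$$A[t]=A[g_i|_p],\qquad size(t)\equiv size(g_i|_p)\pmod m .$$
*Then there is $\bar h\in L$ such that $h_i$ has the same route to $p$ as $g_i$, and $h_i|_p=t$. Moreover, $h_i$ and $g_i[p\leftarrow t]$ have the same subterm at the prefix of $p$ of length $K$.*

*Proof.* Put $\mu(t)=(size(t),A[t])$. By Theorem 2, $L$ is $d$-local for some $d$. Let $B$ bound the number of positions of depth at most $d$ in a tuple of the sorts of $L$.

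*The constants.* Consider a component $i$, a route $\rho$ of length at most $B$, and a state $s$. Let $N_{i,\rho,s}$ consist of the numbers $n$ with the following property: every term $v$ of the appropriate sort with $\mu(v)=(n,s)$ occurs at the end of $\rho$ in the $i$-th component of some tuple of $L$. These finitely many sets are definable in SizeElemReg. By Lemma 3, they have a common period $m$ above a common threshold $n_0$. Put $K=B+n_0$.

*The permutation.* The subterms of $g_i$ at the prefixes of $p$ of lengths $0,\dots,B$ have distinct sizes. So one of them, $u=g_i|_q$, has a size $n$ that no subterm of $\bar g$ at depth at most $d$ has. Let $\rho$ be the route to $q$, and let $s=A[u]$. We claim that $n\in N_{i,\rho,s}$.

Let $v$ have the sort and $\mu$-value of $u$. Define $\pi(u)=v$ and $\pi(v)=u$, and on all other terms put
$$\pi(f(t_1,\dots,t_k))=f(\pi(t_1),\dots,\pi(t_k)).$$
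By induction, $\pi$ preserves sorts and $\mu$-values. It fixes every term of size at most $n$ other than $u$ and $v$. It therefore maps the complement of $\{u,v\}$ to itself, and a second induction gives $\pi\circ\pi=id$.

Neither $u$ nor $v$ occurs in $\bar g$ at depth at most $d$. At each position $a$ of that depth or less, $\pi(\bar g)$ thus has the same constructor as $\bar g$, and $\pi(\bar g)|_a=\pi(\bar g|_a)$. Since $\pi$ is injective and preserves $\mu$, we get $\pi(\bar g)\approx_d\bar g$, so $\pi(\bar g)\in L$. The subterms at proper prefixes of $q$ have size greater than $n$. Hence $\pi(g_i)$ has the route $\rho$, which now ends in $v$. This proves the claim.

*The replacement.* Write $p=qp'$ and $u'=u[p'\leftarrow t]$. Then $A[u']=s$ and $size(u')\equiv n\pmod m$. Both sizes exceed $|p'|\ge n_0$, so $size(u')\in N_{i,\rho,s}$. Some $\bar h\in L$ therefore has $u'$ at the end of $\rho$ in its $i$-th component. Since $|q|\le K$, this tuple has all the stated properties. □

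Suppose that the sort at $p$ is recursive. Take a context $C$ with $c\ge1$ constructors whose hole and result both have this sort. The terms $C^{jm}[g_i|_p]$ attain all sizes $size(g_i|_p)+jmc$ for $j\ge0$, and Theorem 4 admits all these sizes. So **for recursive sorts, the conclusion of [8, Lemma 7] holds over every signature**. For arbitrary infinite sorts it can fail, even under the original hypothesis.

**Proposition 1.** *There is a SizeElem language over an expanding signature with arbitrarily deep leaf positions, of an infinite sort, at which only one term can be placed.*

*Proof.* Add to $Tree$ the sorts
$$Bool::=tt\mid ff,\qquad Opt::=none\mid some(Tree),\qquad List::=end(Opt)\mid cons(Bool,List).$$
The sort $Bool$ is expanding vacuously. The sorts $Tree$ and $Opt$ are expanding because the Catalan numbers tend to infinity. There are at least $2^{\lfloor(n-2)/2\rfloor}$ lists of each size $n\ge2$, so $List$ is expanding too.

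Let $L$ consist of the lists of even size. Take a list with $k$ Booleans that ends in $end(none)$, and let $p$ be the position of $none$. Any list with the same route to $p$ and with $t$ at $p$ has size $2k+1+size(t)$. Trees have odd sizes, so this number is even only for $t=none$. □

## 5 Case Study

We return to Example 1. Locality shows that a catamorphism helps here only if it loses no information.

**Proposition 2.** *Mirror has an invariant in $\mathrm{Elem}[\mu]$ if and only if $\mu$ is injective. In particular, it has none if $D=\mathbb Z^k$ and $\|F_{node}(a,b)\|\le c\,(1+\|a\|+\|b\|)$ for a constant $c$.*

*Proof.* If $\mu$ is injective, every relation is $0$-local.

Otherwise, take $u\ne v$ with $\mu(u)=\mu(v)$, and fix $d$. Put $C_0[w]=w$ and $C_{j+1}[w]=node(C_j[w],leaf)$. Let $y=C_{d+2}[u]$ and $z=C_{d+2}[v]$, and let $x$ be the reflection of $y$.

In each of $y$ and $z$, the non-leaf subterms at depth at most $d$ are pairwise distinct, and each has a non-leaf left child. Those of $x$ all have the left child $leaf$. Hence $(x,y)$ and $(x,z)$ have the same $d$-shape, and their $\mu$-values agree. Only $(x,y)$ lies in the graph of reflection, so this graph is not $d$-local.

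Under the growth bound, trees of height at most $h$ have $2^{O(h)}$ different values. Their number satisfies $T_1=1$ and $T_{h+1}=1+T_h^2$, so it grows doubly exponentially. Thus $\mu$ is not injective. □

The growth bound holds for size, height, automaton states, the affine templates of [7], and all finite tuples of these.

## 6 Comparison of the Expressive Power

The classes Reg and SizeElem are incomparable [8]. In this section, we determine which regular languages lie in SizeElem, and then treat the corresponding programs.

### 6.1 Regular Languages

Fix $\mu$ and a nondeterministic tree automaton with sorted states and rules $f(q^1,\dots,q^n)\to q$. Let $L(q)$ be the language of the state $q$.

Write $t\equiv_0t'$ if the terms have the same sort and $\mu$-value. Write $t\equiv_{d+1}t'$ if they have the same root and $\equiv_d$-equivalent arguments. By induction, $\equiv_{d+1}$ refines $\equiv_d$, so each $\equiv_d$ is a congruence. Let $X_q^d$ be the closure of $L(q)$ under $\equiv_d$. The definitions give
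$$X^{d+1}_q=\bigcup_{f(q^1,\dots,q^n)\to q}f(X^d_{q^1},\dots,X^d_{q^n})\ \subseteq\ X^d_q. \tag{1}$$

A *cluster* is a nonempty set of states of one sort. Let $E_d$ consist of the clusters $U$ with $\bigcap_{q\in U}X^d_q\neq\emptyset$. By (1), $U\in E_{d+1}$ if and only if one can choose a constructor $f$ and a rule $f(q^1,\dots,q^n)\to q$ for each $q\in U$ so that
$$\{q^j\mid q\in U\}\in E_d\qquad\text{for }j=1,\dots,n. \tag{2}$$
The sequence $E_0\supseteq E_1\supseteq\cdots$ is therefore constant from its first repetition onward. We call its final value $E_*$.

**Lemma 5.** *Let $U\in E_*$. If $L(q)\subseteq I_q\in\mathrm{Elem}[\mu]$ for every $q\in U$, then $\bigcap_{q\in U}I_q\ne\emptyset$.*

*Proof.* See Appendix B.2. □

Intuitively, the only thing that $\approx_d$ sees and $\equiv_{d+1}$ does not is equality of subterms, and a regular language cannot force large subterms to be equal.

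A set *separates* $L_1$ from $L_2$ if it contains $L_1$ and is disjoint from $L_2$. Call a language *size-definite* if it is a finite union of sets
$$\{C[u_1,\dots,u_k]\mid size(u_1)\in S_1,\dots,size(u_k)\in S_k\},$$
where each hole occurs once in the constructor context $C$ and the sets $S_j$ are ultimately periodic.

**Theorem 6.** *Let $L_i=\bigcup_{q\in Q_i}L(q)$ for $i=1,2$ be languages of the same sort.*

1. *For every $\mu$, they are separable in $\mathrm{Elem}[\mu]$ if and only if $\{q_1,q_2\}\notin E_*$ for all $q_1\in Q_1$ and $q_2\in Q_2$.*
2. *If they are separable in $\mathrm{Elem}[size]$, they have a size-definite separator. The unary relations in $\mathrm{Reg}\cap\mathrm{SizeElem}$, and those in $\mathrm{Reg}\cap\mathrm{Elem}[size]$, are exactly the size-definite languages.*
3. *Let the signature be part of the input. Separability in Elem is decidable in polynomial time. Separability in SizeElem is coNP-complete, and so is deciding whether the language of a complete DFTA is in SizeElem.*

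*Proof.* (1) Suppose that such a pair lies in $E_*$ and that $I$ is a separator. Lemma 5, applied to $I$ and its complement, gives a contradiction. If no such pair lies in $E_*$, take $d$ with $E_d=E_*$. Then $\bigcup_{q\in Q_1}X_q^d$ is a separator, and it is $d$-local.

(2) For $\mu=size$, the sets $X^0_q$ are size-definite by Parikh's theorem. By equation (1), so are all $X^d_q$, and hence so is the separator above. Size-definite languages are regular and belong to SizeElem. The remaining inclusion follows by separating a language from its complement.

(3) See Appendix B.3. □

### 6.2 Programs

An *automaton system* is a CHC system with unary predicates and no constraints whose definite clauses have the form
$$P_1(x_1)\land\dots\land P_k(x_k)\to P(t).$$
Here $t$ is not a variable, no variable occurs twice in $t$, and the $x_j$ are distinct variables of $t$. Queries may contain arbitrary constructor terms and repeated variables. After inlining equalities, *Even* and *EvenLeft* from [8] have this form.

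The definite clauses translate into an automaton. Its states are the predicates, a state $any_\sigma$ accepting all terms of sort $\sigma$, and a fresh state for each occurrence of a proper non-variable subterm in a head. Within a head, the root gets the state $P$, the variable $x_j$ gets $P_j$, and any other variable gets $any_\sigma$. Each constructor occurrence then yields one rule.

To *reduce* a query, repeatedly replace an atom $q(f(s_1,\dots,s_n))$ by $q^1(s_1)\land\dots\land q^n(s_n)$, branching over all rules $f(q^1,\dots,q^n)\to q$. This produces finitely many queries whose arguments are variables. In such a query, let $U_x$ be the set of states applied to $x$.

**Theorem 7.** *An automaton system has an invariant in $\mathrm{Elem}[\mu]$ if and only if every reduced query has a variable $x$ with $U_x\notin E_*$. For these systems, the existence of an Elem invariant and that of a SizeElem invariant are decidable. An invariant in $\mathrm{Elem}[size]$ exists only if a size-definite one does.*

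*Proof.* Let $I$ be an invariant in $\mathrm{Elem}[\mu]$. Interpret $any_\sigma$ by all terms of sort $\sigma$. Interpret the state of a head subterm by its instances in which each $x_j$ takes a value in $I_{P_j}$. These sets are definable. Since heads have no repeated variables, the extended interpretation is closed under the rules. It therefore contains each $L(q)$ and satisfies every reduced query. If all clusters $U_x$ of a reduced query were in $E_*$, Lemma 5 would give values violating it.

Conversely, suppose that the condition holds. Take $d$ with $E_d=E_*$, let $h$ bound the heights of terms in queries, and put $I_q=X^{d+h}_q$. By (1), these sets are closed under the rules, so they satisfy the definite clauses. Suppose that an assignment violates a query. Following (1) down its terms yields a reduced query in which the value of each $x$ lies in $X^d_q$ for all $q\in U_x$. Then every $U_x$ belongs to $E_*$, a contradiction.

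This invariant is elementary for constant $\mu$ and size-definite for $\mu=size$. In both cases $E_0$ is computable by Parikh's theorem, and (2) then computes $E_*$. □

**Example 2** (*EvenLeft*). The rules for this system are $leaf\to e$, $node(e,any)\to o$, and $node(o,any)\to e$. Its query $e(x)\land e(node(x,y))\to\bot$ reduces to one with $U_x=\{e,o\}$ and $U_y=\{any\}$. By (2), $\{e,o\}\in E_*$ as soon as $\{e,o\}\in E_0$.

So an $\mathrm{Elem}[\mu]$ invariant exists exactly when $\mu$ determines the parity of the leftmost branch. The tree $node(node(leaf,leaf),leaf)$ and its reflection have different parities. Hence size, height, and constructor counts together do not suffice, with any arithmetic.

**Future Work.** Theorem 7 does not cover definite clauses with a repeated variable in the body. For those, the closure of the least model under $\equiv_d$ need not satisfy the clauses.

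## 7 Complete Inference by Finite Model Finding

The translation $tr$ of [8] replaces each disequation $s\ne t$ by an atom $diseq(s,t)$. It adds the clauses
$$\top\to diseq(f(\bar x),g(\bar y))\quad(f\ne g),\qquad diseq(x_j,y_j)\to diseq(f(\bar x),f(\bar y)),$$
and treats constructors as uninterpreted functions. A finite model of the result gives a regular invariant, but the converse fails.

**Example 3.** With $x$ ranging over Peano numbers, consider
$$\top\to P(tt),\qquad P(a)\land P(b)\land pair(x,a)\ne pair(x,b)\to\bot .$$
The set $\{tt\}$ is a regular invariant. In a finite model of the translation, two distinct numerals would share a value $e$. This forces $diseq(e,e)$ and then $diseq(pair(e,tt),pair(e,tt))$, which violates the query.

Call a clause *solved* if its constraint is a conjunction of disequations $z\ne t$, where $z$ is a variable that does not occur in the constructor term $t$.

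**Lemma 8.** *From a CHC system $\mathcal S$, one can compute a system $sol(\mathcal S)$ of solved clauses with the same invariants.*

*Proof.* Apply Lemma 1 with a one-element $D$. The counting predicates can then be evaluated, so the constraints become quantifier-free. Unfold all variables, split the clauses along disjunctive normal forms, and eliminate equations by unification. Replace $f(\bar s)\ne f(\bar t)$ by $\bigvee_j s_j\ne t_j$ and split again, until no such disequation remains. Delete disequations with different root constructors, and those of the form $z\neq t$ with $z$ a proper subterm of $t$. Delete clauses containing $z\ne z$. □

To capture elementary invariants too, we split predicates by shape. The system $\mathcal S_d$ has a predicate $P_\tau$ for each predicate $P$ and each $d$-shape $\tau$ of its arguments. A clause $\varphi\land\bigwedge_jR_j(\bar t_j)\to P(\bar t)$ is replaced by all clauses
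$$\varphi\land\tau(\bar t)\land\bigwedge_j\bigl(\tau_j(\bar t_j)\land R_{j,\tau_j}(\bar t_j)\bigr)\to P_\tau(\bar t).$$
Queries are treated in the same way, without $\tau$.

**Theorem 9.** *Let $\mathcal S$ be a CHC system with arbitrary Elem constraints.*

1. *$\mathcal S$ has a Reg invariant if and only if $tr(sol(\mathcal S))$ has a finite model.*
2. *$\mathcal S$ has an ElemReg invariant if and only if $tr(sol(\mathcal S_d))$ has a finite model for some $d$.*

*Proof.* (1) Sufficiency is [8, Theorem 5]: one pulls the predicates back along the evaluation of ground terms, noting that the values of distinct terms satisfy $diseq$.

For necessity, take a sort-respecting congruence of finite index that saturates the invariant. Let $H$ bound the heights of terms in its finite classes, and put each term of height at most $H$ into a class of its own. The result is a congruence of finite index whose classes are singletons or infinite. Take the quotient structure, and let $diseq(a,b)$ hold if the classes $a$ and $b$ have distinct representatives. The clauses for $diseq$ hold by choosing representatives.

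Suppose that an assignment of classes satisfies the body of a translated solved clause. We choose representatives satisfying its disequations. First fix the variables whose classes are singletons. Any disequation $z\ne t$ that becomes ground is true, since otherwise both sides would lie in the same singleton class and $diseq$ would fail.

Now choose the other variables one at a time. When the last variable of a disequation is chosen, it occurs on only one side, so the disequation excludes at most one value. The class is infinite, so a choice exists. These representatives satisfy the body of the solved clause in the invariant. The clause is therefore definite and its head holds, in the invariant and in the quotient.

(2) By part (1), it suffices to compare ElemReg invariants of $\mathcal S$ with regular invariants of $\mathcal S_d$. A regular invariant $X$ of $\mathcal S_d$ gives the ElemReg invariant $P\mapsto\bigcup_\tau(\tau\cap X_{P_\tau})$ of $\mathcal S$.

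Conversely, an ElemReg invariant $I$ lies in $\mathrm{Elem}[A]$ for one DFTA $A$, and is $d$-local for some $d$ by Theorem 2. Let $X_{P_\tau}$ be the closure of $I_P\cap\tau$ under componentwise $\equiv_d$, taken for $\mu=A$. This congruence has finite index, so $X_{P_\tau}$ is regular. Tuples with the same $d$-shape and $\equiv_d$-equivalent components are $\approx_d$-equivalent. Hence $X_{P_\tau}\cap\tau=I_P\cap\tau$, and $X$ satisfies $\mathcal S_d$. □

Interleaving finite model searches over all $d$ thus succeeds on every system with an elementary, regular, or combined invariant. The translations can be large, and we make no claim about practical performance.

## 8 Related Work

**Invariant representations.** The closest work is [8]. It supplies the three basic classes, the translation $tr$, and the idea that first-order formulas inspect terms only to a bounded depth. Combined invariants are inferred in [9], and invariants with catamorphisms in [4, 7]. We know of no earlier definability criterion for arbitrary catamorphisms together with term equality and quantifiers. Automata that read several terms synchronously [11] form a different representation, which our lower bounds do not address.

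**Quantifier elimination.** Elimination for term algebras goes back to Mal'cev [13]; see [1] for a recent treatment by games. Decomposition, splitting a variable by constructors, and discarding disequations over large domains are standard [3]. Comon and Delor [2] treat regular predicates. Zhang, Sipma, and Manna [19] treat term lengths, and the use of counting constraints is theirs. The unrolling procedures for quantifier-free formulas in [6, 16, 17] rely for completeness on conditions that make inverse images large. Appendix A adds a termination argument for small inverse images that is uniform in the catamorphism.

**Definite languages.** For constant $\mu$, unions of $\equiv_d$-classes are the definite languages, studied for words in [15] and for trees in [5]. Iteration (2) follows the spirit of the classical tests for definiteness. Our formulas quantify over terms, so Theorem 6 does not concern first-order logic over the nodes of a single tree.

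**Finite models and tree automata.** Lisitsa [10] proves relative completeness of finite countermodels with respect to automata-based verification. Maire and Genet [12] state semi-completeness for their regular model finder and for the tool of [8]. They also use the interpretation of $diseq$ that appears in Theorem 9. Example 3 shows that the published translation needs normalization for completeness. Semidecidability of the existence of an ElemReg invariant already follows from [2] by enumeration; Theorem 9 shows that the finite model reduction attains it.

## 9 Conclusion

We have characterized first-order definability over ADTs with a catamorphism and arbitrary relations on its values. The characterization removes expansion from the pumping lemma for size constraints. It also yields decision procedures for regular languages and automaton systems, and a complete use of finite model finding for ElemReg invariants.

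## A Proof of Quantifier Elimination

We prove Lemma 1. Let $Z$ be a finite set of ADT variables. A *parameter* is an ADT term containing no variable of $Z$; it may contain selectors. A *$Z$-term* is built by constructors from parameters and variables of $Z$. It is *compound* if it is neither a parameter nor a variable. The *weight* $w(\Gamma)$ of a list of literals counts the constructor occurrences that have a variable of $Z$ below them.

Associate a $D$-variable $c_z$ with each $z\in Z$, and let $M$ be $\bigwedge_{z\in Z}\mu(z)=c_z$. For a $Z$-term $t$, obtain $t^\mu$ by replacing each $z$ by $c_z$, each maximal parameter $y$ by $\mu(y)$, and each remaining constructor $f$ by $F_f$. Then $t^\mu$ contains no variable of $Z$, and $M$ implies $\mu(t)=t^\mu$.

*Decomposition* means applying one of the following equivalences or its negation, where $f\ne g$ and $y$ is a parameter:
$$f(\bar s)=g(\bar t)\iff\bot,\qquad f(\bar s)=f(\bar t)\iff\bigwedge_js_j=t_j,$$
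$$f(\bar s)=y\iff f?(y)\land\bigwedge_js_j=sel_{f,j}(y).$$

**Step 1: isolating the term constraints.** Working from the innermost quantifier outward, it suffices to treat $\exists x.\psi$ with $\psi$ flat. Unfold $x$, and consider one resulting disjunct with pattern variables $Z$. Introduce existentially quantified variables $c_z$ and the conjunct $M$, and replace each $\mu(t)$ by $t^\mu$.

Outside $M$, variables of $Z$ now occur only in ADT equations. These equations contain no $D$-variables, so we can split on their truth values outside all $D$-quantifiers of $\psi$. It remains to treat formulas
$$\exists Z.\,(M\land\Gamma), \tag{3}$$
where $\Gamma$ is a conjunction of equations and disequations between $Z$-terms. Literals without variables of $Z$ are always moved outside the quantifier.

**Step 2: removing equations.** Decompose any equation with one compound side whose other side is not a variable of $Z$. Delete $z=z$. An equation $z=t$ with $z$ a proper subterm of $t$ is false. If $z$ does not occur in $t$, eliminate $z$ by substituting $t$, and replace $\mu(z)=c_z$ by the outside conjunct $t^\mu=c_z$.

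The triple consisting of $|Z|$, the weight of the equations, and their number decreases lexicographically. So we may assume that $\Gamma$ contains only disequations.

**Step 3: removing disequations.** We use lexicographic induction on $(w(\Gamma),|Z|+|\Gamma|)$. If $Z$ is empty, (3) is flat.

A disequation $z\ne z$ makes (3) false. A disequation $z\ne t$ with $z$ a proper subterm of $t$ can be deleted. If one side of a disequation is compound and the other is not a variable of $Z$, decomposition gives a disjunction of problems of smaller weight. We may thus assume that every disequation is $z\ne t$, with $z\in Z$ not occurring in $t$.

Let $N=|\Gamma|$. Let the *class* $K_z$ be the set of terms of the sort of $z$ with $\mu$-value $c_z$. Split on the truth values of the following flat formulas:

- $Cnt_{\sigma,k}(c_z)$, for each $z\in Z$ of sort $\sigma$ and $1\le k\le N+1$;
- $c_z=c_{z'}$, for variables of the same sort;
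- $c_z=t^\mu$, for each disequation $z\ne t$.

It suffices to find an equivalent flat formula under each truth assignment. Assignments that violate the laws of equality or the monotonicity of counting are discarded. We use the first applicable case below.

*Case 1: some $K_z$ is empty.* Then (3) is false.

*Case 2: some $K_z$ has more than $N$ elements.* The variable $z$ occurs on at most one side of each disequation. Once the other variables are fixed, each disequation containing $z$ therefore excludes at most one value of $z$. Delete $z$, its conjunct in $M$, and these disequations, and apply induction.

*Case 3: $c_z\ne t^\mu$ for some disequation $z\ne t$.* This disequation follows from $M$. Delete it and apply induction.

*Case 4: none of the above.* All classes are now finite and nonempty, with known cardinalities. Draw an edge from $K_z$ to $K_{z'}$ whenever $\Gamma$ contains $z\ne t$ with $t$ compound and $z'$ occurring in $t$.

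Instantiate such a $t$ by members of the prescribed classes, using a tallest member of $K_{z'}$ for $z'$. Since $t^\mu=c_z$, the result is a strictly taller member of $K_z$. Maximum height thus decreases along edges. If the graph has a cycle, the truth assignment is unsatisfiable and is discarded.

Otherwise, choose a class $K$ with no incoming edge, and let $Y=\{z\mid K_z=K\}$. No variable of $Y$ occurs in a compound term. Every disequation mentioning $Y$ therefore has a variable of $Y$ as one side. Its other side is a variable of $Y$, a parameter with value in $K$, or a compound term without variables of $Y$.

*Case 4a: none of these other sides is compound.* These disequations share no variable of $Z$ with the rest of $\Gamma$. Their solvability in $K$ depends only on $|K|$ and on which of their parameters are equal, and it can be computed for each pattern of equalities. Replace them by the resulting Boolean combination of parameter equations, delete $Y$, and apply induction.

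*Case 4b: some other side is compound.* For all $z\in Y$ simultaneously, branch on the root constructor $f$ of $z$ and substitute $f(z_1,\dots,z_n)$ with fresh variables. Replace $\mu(z)=c_z$ by
$$F_f(c_{z_1},\dots,c_{z_n})=c_z\ \land\ \bigwedge_j\mu(z_j)=c_{z_j}.$$
The fresh $D$-variables are existentially quantified outside $\exists Z$, and the first conjunct moves outside with them. Decompose each affected disequation once, and distribute the disjunctions.

Every newly substituted constructor stood at the root of a side, so all of them disappear. The root of at least one old compound side disappears as well. Each branch keeps at most one pair of arguments from each affected disequation, and the other disequations are unchanged. Every branch is thus a problem (3) of strictly smaller weight, and induction applies.

The recursion is finitely branching and well-founded. None of its steps consults the interpretation of $\mu$ or of the symbols on $D$. □

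## B Remaining Proofs

### B.1 Proof of Lemma 3

Let $A$ recognize the regular predicates of the formula, and number its states. Take $\mu(t)=(size(t),A[t])\in\mathbb Z^2$, representing integer variables by first coordinates. Apply Lemma 1. The resulting formula has no ADT variables, so its ADT terms can be evaluated. The structure maps are Presburger-definable. It remains to show that each $Cnt_{\sigma,k}$ is too.

The *overlay* of $k$ terms is the tree whose positions are those present in at least one of the terms. Each position is labelled by the $k$-tuple of constructors found there, with blanks for absent positions. For a fixed state $s$, a finite tree automaton can check that a tree is the overlay of $k$ terms of sort $\sigma$, that each has state $s$, and that every two differ at some position.

The size of the $j$-th term is the number of labels with a non-blank $j$-th entry. By Parikh's theorem, the set of $n$ for which all $k$ sizes can equal $n$ is Presburger-definable. This set is $\{n\mid Cnt_{\sigma,k}(n,s)\}$. The whole formula is therefore equivalent to a Presburger formula. □

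### B.2 Proof of Lemma 5

By Theorem 2, all $I_q$ are $r$-local for some $r$. It suffices to find pairwise $\approx_r$-equivalent terms $t_q\in L(q)$ for $q\in U$, since any one of them then belongs to every $I_q$.

Call a cluster $V\in E_*$ *shared* if the languages of its states have a common term. If $V$ is not shared, then for every $h$ there are terms $u_q\in L(q)$, for $q\in V$, with equal $\mu$-values and with all heights greater than $h$. Indeed, $V\in E_h$ gives pairwise $\equiv_h$-equivalent terms, and a term of height at most $h$ is $\equiv_h$-equivalent only to itself.

Starting from $U$, apply (2) for $r+1$ levels within $E_*$. This gives a pattern $C$ of depth $r+1$. For each variable $z$ of $C$, it also gives a cluster $V_z\in E_*$ and a map $q\mapsto q_z$ from $U$ to $V_z$. Substituting a member of $L(q_z)$ for each $z$ produces a member of $L(q)$.

First choose a common term for each variable whose cluster is shared. Then treat the other variables, which we call *tall*, one at a time. For each, choose terms with equal $\mu$-values and with heights greater than $H+r+1$. Here $H$ is the greatest height of any term chosen so far, or $0$ if there is none. Let $t_q$ be the resulting instances of $C$. They have the same constructors and $\mu$-values at all positions of depth at most $r$.

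Consider distinct positions $a$ and $b$ of depth at most $r$.

- If one is a prefix of the other, their subterms differ in every $t_q$.
- If no tall variable lies below either, neither subterm depends on $q$.
- Otherwise, the last-treated tall variable below $a$ or $b$ lies below exactly one of them, say $a$. Then $t_q|_a$ is taller than $t_q|_b$ for every $q$.

All the terms $t_q$ therefore have the same $r$-shape. □

### B.3 Proof of Theorem 6(3)

**Upper bounds.** Let $Q$ be the set of states. Condition (2) never increases the size of a cluster. On clusters of size at most two, the iteration thus stabilizes within $|Q|^2$ rounds, each taking polynomial time. For constant $\mu$, membership in $E_0$ says that each state has a nonempty language, which is decidable in polynomial time.

For $\mu=size$, membership of such a cluster in $E_0$ is expressed by an existential Presburger formula of polynomial size, so it is in NP. To certify inseparability, guess a subset of these clusters in $E_0$, together with certificates. Apply (2) for $|Q|^2$ rounds, and check that a pair $\{q_1,q_2\}$ with $q_i\in Q_i$ is in the result. The test is sound because (2) is monotone. It is complete because all such clusters of $E_0$ can be guessed. Definability for a complete DFTA is separability from the complement, so it is in coNP as well.

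**Lower bound.** Let $a_1,\dots,a_n,b$ be a Subset Sum instance of positive integers in binary. For each required $k\ge1$, define a sort $B_k$ with exactly one term, of size $k$. The sort $B_1$ has one constant. For $j\ge1$, the sort $B_{2j+1}$ has one constructor with arguments $B_j,B_j$, and $B_{2j}$ has one constructor with argument $B_{2j-1}$. Each $k$ needs $O(1+\log k)$ sorts.

Put $m=n+2+b+\sum_ia_i$ and $W_0=B_1$, and define
$$W_i::=skip_i(W_{i-1})\mid take_i(B_{a_i},W_{i-1}),$$
$$G::=yes(W_n)\mid no(B_{n+1+b})\mid pad(B_{m-1},G).$$
The sizes attained in $W_n$ are the numbers $n+1+s$, where $s$ is a subset sum. Let $L$ consist of the terms of sort $G$ whose chain of $pad$ constructors ends in $yes$. It has a complete DFTA with two states for $G$ and one for every other sort.

Each $pad$ adds $m$ to the size. If $b$ is not a subset sum, size modulo $m$ distinguishes $L$ from its complement, so $L\in\mathrm{SizeElem}$.

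If $b$ is a subset sum, some $yes(u)$ and $no(v)$ have equal sizes. Placing $d$ copies of $pad$ above each gives $\equiv_d$-equivalent terms, one in $L$ and one outside it. This holds for every $d$, so $L\notin\mathrm{Elem}[size]$ by Theorem 6(1). Definability, and hence separability, is coNP-hard. □
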